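# Exact Sensitivity Limits of a Centered Self-Sensing Active Magnetic Bearing under Voltage and Loss Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how robustly a magnetic bearing can be controlled from its currents and voltages when the designer is free to excite it. We consider the unloaded single-axis model, with the rotor at rest at the center and a bias flux of arbitrary shape that stays above a given floor. First, for each bias waveform, we compute the least small-signal input sensitivity and, separately, the least output sensitivity over *all* causal finite-gain stabilizing controllers. Then we optimize over *all* waveforms. Under a copper-loss budget, the least output sensitivity has a closed form and is approached by narrow current pulses. Under a voltage budget, the least input sensitivity has a closed form and is approached by fast two-level pulse-width modulation. The latter result holds if the electrical bandwidth is at least twice the unstable zero at the floor bias, and for all parameters in the limit of vanishing additional loss.

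**Keywords:** self-sensing active magnetic bearings | fundamental limitations | signal injection

## 1 Introduction

A self-sensing active magnetic bearing (AMB) has no displacement sensor, and is controlled using the coil currents and voltages only [1, 2]. The observer-based approach to this problem goes back to Vischer and Bleuler [3]. Nonlinear observers were given in [4], and algebraic ones in [5, 6]. These nonlinear designs need excitation. Zarina, Martyukhova, Bobtsov and Ortega [5] report that their algebraic observer performs poorly because an AMB in normal operation has so little of it, and that injected signals improve the estimates of its asymptotic version. This raises a question that no particular observer can answer: *how much can excitation achieve, at what cost, and with which signal?*

For constant bias the limitation is known. The linearized bearing has a real unstable pole $p$ and a real unstable zero $\beta>p$. The least sensitivity peak is therefore $(\beta+p)/(\beta-p)$ [7], which may be very large. From bounds of this kind Thibeault and Smith [8] concluded that self-sensing is inherently fragile. Experiments did better. Montie [9] and Maslen, Montie and Iwasaki [10] explained this by the switching ripple, showing that a linear periodic model predicts better robustness. Peterson, Middleton and Freudenberg [11] studied the mechanism through the lifted model. These works, which are the closest to ours, evaluate prescribed periodic ripples. To the best of our knowledge, the limit over all excitations has not been determined, nor has an optimal one been identified.

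We settle both points for the model of [5], with the rotor at rest at the center and the bias bounded below.

- For every waveform, periodic or not, we give exact formulas for the least input and output sensitivities. They bound all finite-gain stabilizing nonlinear controllers, and are approached by an explicit third-order linear one.
- We minimize the output sensitivity over all waveforms within a copper-loss budget, for all values of the parameters.
- We minimize the input sensitivity over all waveforms within a voltage budget. This is done when the electrical bandwidth is at least $2\beta$, and for all parameters in the limit of vanishing additional loss.

The answers show in which sense each side of the debate is right. At the voltage input, enough ripple voltage removes the limitation at negligible extra loss. At the current output, no waveform does so unless the loss increases.

The formulas for a fixed waveform are in the spirit of Arveson's distance formula [12] and of time-varying $H_\infty$ control [13], from which we borrow the structure "filter, then completion of squares." The main contribution is the optimization over waveforms. It is a nonlinear minimax problem, which we solve by sharp inequalities between time averages.

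Section 2 states the problem, Section 3 the main result, and Section 4 some numerical values. Section 5 concludes. Appendix A contains three lemmas and Appendix B the proof.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the $\mathcal L_2$ norm, and $s_+:=\max\{s,0\}$. If a signal $s=s[b]$ is generated by a waveform $b$, its *anticausal version* is $s^*(t):=s[\check b](-t)$, where $\check b(t):=b(-t)$.

## 2 Problem Formulation

### 2.1 Mathematical model

The model of [5] is
$$
N\dot\phi_j=u_j-Ry_j,\qquad m\ddot q=\frac{N}{c_1}(\phi_1^2-\phi_2^2),\qquad y_{1,2}=\frac{2}{c_1}(c_2\mp q)\phi_{1,2},
$$
with position $q$, fluxes $\phi_j$, voltages $u_j$, currents $y_j$ and positive constants. Put $s_0:=\sqrt{4N/(mc_1c_2)}$ and replace $(q,\phi,y,u)$ by $(q/c_2,\ s_0\phi,\ s_0c_1y/(2c_2),\ s_0u/N)$. This gives
$$
\dot\phi_j=u_j-ry_j,\qquad \ddot q=\tfrac14(\phi_1^2-\phi_2^2),\qquad y_{1,2}=(1\mp q)\phi_{1,2},\tag{1}
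$$
where $r:=2c_2R/(c_1N)$ is the electrical bandwidth.

If $q\equiv0$, then $\phi_1^2=\phi_2^2$. Hence, up to the polarity of the coils, *every* such motion with nonvanishing flux has the form
$$
\phi_1=\phi_2=y_1=y_2=b(t)>0,\qquad u_1=u_2=\dot b+rb.\tag{2}
$$
The bias $b$ sets the force slew rate [14], so we fix a floor $\beta>0$. A waveform $b:\mathbb R\to[\beta,\infty)$ is *admissible* if $b$ and $\dot b$ are bounded and Lipschitz, with constants that may depend on $b$. Its RMS current and voltage are given by
$$
I(b)^2:=\limsup_{T\to\infty}\frac1{2T}\int_{-T}^Tb^2\,dt,\qquad V(b)^2:=\limsup_{T\to\infty}\frac1{2T}\int_{-T}^T(\dot b+rb)^2dt .
$$
The copper loss is proportional to $I(b)^2$. The constant bias $b\equiv\beta$ has the least values, $I=\beta$ and $V=r\beta$.

Let $\varphi,u_d,y_d$ be the half differences of the two fluxes, voltages and currents. Let $\psi,u_c,y_c$ be the deviations of their half sums from (2). Then (1) becomes
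$$
\begin{aligned}
\ddot q&=(b+\psi)\varphi, &\dot\varphi&=u_d-ry_d, &\dot\psi&=u_c-ry_c,\\
y_d&=\varphi-(b+\psi)q, & y_c&=\psi-q\varphi .
\end{aligned}\tag{3}
$$
We write $\mathbf x:=(q,\dot q,\varphi,\psi)$, $\mathbf u:=(u_d,u_c)$ and $\mathbf y:=(y_d,y_c)$.

### 2.2 Formulation of the sensitivity problem

A *controller* consists, for each starting time $t_0$, of a causal map $\mathcal K$ on signals defined on $[t_0,\infty)$, with $\mathcal K[0]=0$. The last condition says that the controller sustains the motion (2). It may be nonlinear, time-varying and infinite-dimensional, so observers and demodulators are included. The loop is closed by
$$
\mathbf u=\mathcal K[\mathbf y+\mathbf n]+\mathbf d ,
$$
where $\mathbf d$ is a voltage disturbance and $\mathbf n$ is a current measurement error.

The controller is *stabilizing* if there is a constant $c_0$ with the following property, uniformly in $t_0$. Whenever $\epsilon:=|\mathbf x(t_0)|+\|\mathbf d\|+\|\mathbf n\|$ is small enough, the loop has a unique solution on each interval $[t_0,t]$, and $\sup|\mathbf x|+\|\mathbf x\|\le c_0\epsilon$.

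We define $M_{\rm in}(b)$ as the infimum of the numbers $\gamma$ for which some stabilizing controller and some constant $c_0$ ensure
$$
\|\mathbf u\|\le\gamma\|\mathbf d\|+c_0|\mathbf x(t_0)|\qquad(\mathbf n=0)\tag{4}
$$
for all small $\epsilon$, uniformly in $t_0$. We define $M_{\rm out}(b)$ in the same way from
$$
\|\mathbf y+\mathbf n\|\le\gamma\|\mathbf n\|+c_0|\mathbf x(t_0)|\qquad(\mathbf d=0).\tag{5}
$$
For a linear time-invariant loop these gains are the peaks of the input and output sensitivity functions. The problem is to compute $M_{\rm in}(b)$ and $M_{\rm out}(b)$, and to minimize them over $b$.

## 3 Main Result

**Proposition 1.** Consider the system (1) and a floor $\beta>0$. Let $p\in(0,\beta)$ solve $p^2(p+r)=r\beta^2$, and put
$$
M_0:=\frac{\beta+p}{\beta-p}.
$$
For an admissible $b$, take the unique solution on $\mathbb R$, bounded above and below by positive constants, of the dynamic extension
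$$
\begin{aligned}
\dot a&=bf-a^2, & \dot E&=(b-f)^2-2aE,\\
\dot f&=rb-(r+a)f, & \dot F&=f^2-2aF,\\
\dot l&=b^2-l^2, & \dot G&=b^2-2lG,\qquad \dot U=(\dot b+lb)^2-2lU .
\end{aligned}\tag{6}
$$

**C1** (*Any waveform.*) We have
$$
M_{\rm out}^2(b)=1+\sup_t\frac{(a+l^*)^2}{E\,G^*},\qquad M_{\rm in}^2(b)=1+\sup_t\frac{\big(r(a^*+l)+bf^*\big)^2}{U\,F^*}.\tag{7}
$$
In each case, every larger gain is achieved by a third-order linear time-varying controller, which is periodic if $b$ is.

**C2** (*Loss budget.*) For every $r>0$ and $I\ge\beta$,
$$
\inf_{I(b)\le I}M_{\rm out}^2(b)=1+\frac{4p\,(p+I)^2}{I\,\big(I^2-2p^2+p^4/\beta^2\big)}.\tag{8}
$$
The infimum is approached by adding a fast train of narrow pulses to the constant bias $\beta$.

**C3** (*Voltage budget.*) Let $V\ge r\beta$. If $r\ge2\beta$, then
$$
\inf_{V(b)\le V}M_{\rm in}^2(b)=1+\frac{(M_0^2-1)\,\beta^4}{\beta^4+V^2-r^2\beta^2}.\tag{9}
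$$
For every $r>0$ the following hold.

(i) The right-hand side of (9) is approached by fast pulse-width modulation (PWM) of the voltage between $\pm V$, with short ramps at the edges and $b\to\beta$ uniformly.

(ii) It equals $\lim_{I\downarrow\beta}\ \inf\{M_{\rm in}^2(b):V(b)\le V,\ I(b)\le I\}$.

(iii) Every admissible $b$ with $V(b)\le V$ satisfies
$$
M_{\rm in}^2(b)\ge1+\frac{16\beta^2(r+p)^2}{\beta^4+\max\{1,3\beta^2/r^2\}\,(V^2-r^2\beta^2)} .
$$
∎

Three observations complete the statement.

First, (8) equals $M_0^2$ at $I=\beta$ and is continuous there. Thus any excitation with small additional loss leaves the output limitation almost intact, whatever its frequency, shape or voltage. In contrast, (9) tends to $1$ as $V\to\infty$.

Second, the PWM waveforms satisfy $|\dot b+rb|\le V$ at all times. So for $r\ge2\beta$, (9) is also the optimum under a bound on the *peak* nominal voltage. No specially designed probing signal improves on fast two-level switching.

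Third, the two coils carry equal signals along (2). The determinant $\Delta$ constructed in [5, Appendix B] therefore vanishes, up to filter transients, on every such motion. The benefit of excitation for a centered rotor is thus not detected by $\Delta$. It is measured by (7).

## 4 Numerical Results

Take $r=2\beta$, so that $p=0.8393\beta$ and $M_0=11.44$. Evaluating (8) and (9) gives the following values.

| Voltage $V/(r\beta)$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Least input sensitivity | 11.44 | 3.32 | 1.53 | 1.15 |

| Copper loss $I^2/\beta^2$ | 1 | 1.01 | 1.1 | 2 |
|---|---|---|---|---|
| Least output sensitivity | 11.44 | 10.85 | 7.87 | 3.48 |

An input sensitivity of 3 requires about 2.19 times the voltage that sustains the constant bias. An output sensitivity of 3 requires about 2.46 times its copper loss.

## 5 Conclusions and Future Work

For the centered, unloaded bearing with a bias floor, we have found the exact price of output robustness in copper loss. We have also found the exact price of input robustness in voltage, when $r\ge2\beta$ or the additional loss tends to zero. The results concern small signals and the ideal model (1). The following problems remain open.

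- The exact voltage optimum for $r<2\beta$ when additional loss is allowed.
- The trade-off between the two sensitivities for a single controller.
- The effect of static loads, eddy currents and saturation.

## Appendix A. Three Lemmas

We call a signal *regular* if it is bounded above and below by positive constants. "Stable" means uniformly exponentially stable.

The linearization of (3) splits into the stable channel $\dot\psi=u_c-r\psi$, $y_c=\psi$, and
$$
\dot x=Ax+Bu_d,\quad y_d=Cx,\qquad A=\begin{bmatrix}0&1&0\\0&0&b\\rb&0&-r\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad C=\begin{bmatrix}-b&0&1\end{bmatrix},\tag{10}
$$
where $x=(q,\dot q,\varphi)$. With $e:=\operatorname{col}(1,a,f)$, the equations for $a$ and $f$ read $\dot e=Ae-ae$. Hence $\exp(\int a)\,e$ solves $\dot x=Ax$. It is the unstable mode of the plant.

**Lemma 1.** The system (6) has a unique regular solution. It satisfies
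$$
a=L+F+\frac{f^2}{2r},\tag{11}
$$
where $L$ is the regular solution of $\dot L=a^2-2aL$. Moreover, along $\dot x=Ax$, the coordinates $\sigma:=x_2-ax_1$ and $\chi:=x_3-fx_1$ obey the stable system
$$
\dot\sigma=-a\sigma+b\chi,\qquad\dot\chi=-f\sigma-r\chi.\tag{12}
$$

*Proof.* Let $\bar b:=\sup b$ and $f_1:=r\beta/(r+\bar b)$. The box $[\sqrt{\beta f_1},\bar b]\times[f_1,\bar b]\times[\beta,\bar b]$ is forward invariant for $(a,f,l)$. Letting the initial time tend to $-\infty$ and using the Arzelà–Ascoli theorem gives a solution on $\mathbb R$ in this box.

The remaining equations are linear and stable, so each has one bounded solution. Clearly $F,G,L$ are regular. On an interval of length $T$, the integrals of $b-f=(\dot f+af)/r$ and of $\dot b+lb$ are at least $cT-c'$, for some constants $c,c'>0$. By the Cauchy–Schwarz inequality, $E$ and $U$ are regular too. Both $a-f^2/(2r)$ and $L+F$ are bounded solutions of $\dot s=a^2+f^2-2as$, which proves (11).

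Equation (12) follows by differentiation. The form $\mathcal Q(x):=x_1x_2-x_3^2/(2r)$ satisfies $\dot{\mathcal Q}=x_2^2+x_3^2$ along $\dot x=Ax$, and $\mathcal Q(e)=L+F$. Therefore
$$
W:=-\min_{s\in\mathbb R}\mathcal Q(x+se)=\frac{(\sigma-f\chi/r)^2}{4(L+F)}+\frac{\chi^2}{2r}
$$
is uniformly equivalent to $\sigma^2+\chi^2$. Adding a multiple of the unstable mode to $x$ gives another solution. Hence $\dot W=-(\bar x_2^2+\bar x_3^2)$, where $\bar x=x+se$ is the minimizer. Minimality gives $a\bar x_1+\bar x_2-f\bar x_3/r=0$. So $\bar x$, and with it $(\sigma,\chi)$, is bounded by a constant times $|(\bar x_2,\bar x_3)|$. Thus (12) is stable.

A second regular pair $(a',f')$ gives a solution of $\dot x=Ax$ that is bounded as $t\to-\infty$. Its coordinates $(\sigma,\chi)$ must vanish, so $(a',f')=(a,f)$. The difference of two regular solutions $l,l'$ is a bounded solution of $\dot s=-(l+l')s$, and vanishes as well. ∎

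Let $\langle s\rangle$ be the limit of $\frac1{2T}\int_{-T}^Ts\,dt$ along a fixed free ultrafilter on the integers $T\geq1$. For periodic signals this is the usual mean. It is linear, positive and invariant under time reversal, so the inequalities of Hölder and Jensen hold. Also, $\langle\dot s\rangle=0$ for every bounded Lipschitz $s$. Put
$$
\theta:=\frac p{p+r},\qquad f_0:=\frac{p^2}\beta=\frac{r\beta}{r+p},\qquad F_0:=\frac{f_0^2}{2p},\qquad\alpha:=\langle(a-p)_+\rangle .
$$
For $b\equiv\beta$ we have $(a,f,F)=(p,f_0,F_0)$. The floor $b\ge\beta$ need not keep $a$ and $f$ above these values. The next lemma bounds their undershoots by the overshoot $\alpha$.

**Lemma 2.** Every admissible $b$ satisfies
$$
\langle(1-f/f_0)_+\rangle\le\frac{\theta\alpha}p,\qquad\langle(p-a)_+\rangle\le\frac{\theta\alpha}2,\qquad\langle a\rangle\ge p+\Big(1-\frac\theta2\Big)\alpha .
$$

*Proof.* From $b\ge\beta$,
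$$
\frac d{dt}\log\frac{f_0}f\le(a-p)-(r+p)\Big(\frac{f_0}f-1\Big),
$$
$$
\frac d{dt}\frac1a\le1-\frac{p^2}{a^2}\frac f{f_0}\le\Big(\frac{f_0}f-1\Big)-2\Big(\frac pa-1\Big).
$$
Averaging the derivatives of $(\log(f_0/f))_+$ and $(1/a-1/p)_+$ gives
$$
2\langle(p/a-1)_+\rangle\le\langle(f_0/f-1)_+\rangle\le\frac\alpha{r+p}.
$$
The first two claims follow from $(1-s)_+\le(1/s-1)_+$ for $s>0$. The third follows from the second. ∎

**Lemma 3.** Let $b_j$ be admissible with periods $T_j\to0$, and suppose that $\langle b_j\rangle\to\beta$ and $\langle b_j^2\rangle\to I^2$. Then, uniformly in time,
$$
(a,f,l,E,F,G)\to\Big(p,\ f_0,\ I,\ \frac{I^2-2p^2+f_0^2}{2p},\ F_0,\ \frac I2\Big).
$$
If also $b_j\to\beta$ uniformly and $\langle\dot b_j^2\rangle\to v^2$, then $U\to(v^2+\beta^4)/(2\beta)$. The same limits hold for the anticausal versions.

*Proof.* By uniqueness, the signals are $T_j$-periodic. Each equation in (6) is a nonnegative source minus a nonnegative sink, and the two have equal means. So the oscillation of each signal is at most $T_j$ times the mean of its source.

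Applied in turn to $f$, $a$ and $l$, these two facts show that the three signals are bounded and asymptotically constant. Their limit points satisfy $(r+a)f=r\beta$, $a^2=\beta f$ and $l^2=I^2$, which determines them. The same argument now applies to $E,F,G,U$, whose limits are read from the averaged equations. ∎

## Appendix B. Proof of Proposition 1

Write $k:=l^*$, so that
$$
\dot k=k^2-b^2,\qquad\dot G^*=2kG^*-b^2 .
$$
Denote the two suprema in (7) by $H_{\rm out}$ and $H_{\rm in}$.

### Proof of claim C1

*Lower bound at the output.* Suppose that (5) holds. Fix $t_0<t$ and a small $\varepsilon>0$. Start (3) from $x(t_0)=\varepsilon\exp(-\int_{t_0}^ta)\,e(t_0)$ and $\psi(t_0)=0$. On $[t_0,t]$, let $-\mathbf n$ be the output of (3) with $\mathbf u=0$. The controller then sees zero and applies zero. This part of $\mathbf n$ has energy at most $\varepsilon^2E(t)+O(\varepsilon^3)$, and $x(t)=\varepsilon e(t)+O(\varepsilon^2)$.

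For $s>t$, take $\mathbf n=(-\varepsilon\lambda\omega,0)$, where $\lambda>0$ and $\omega(s):=b(s)\exp(-\int_t^sk)$. Note that $\|\omega\|^2=G^*(t)$. The controller is stabilizing, so $\xi:=kq+\dot q$ is bounded and satisfies $\dot\xi=k\xi+by_d+O(\varepsilon^2)$ uniformly in time. Hence
$$
\int_t^\infty\omega y_d\,ds=-\varepsilon(a+k)(t)+O(\varepsilon^2).
$$
By the Cauchy–Schwarz inequality, with all signals on the right evaluated at $t$,
$$
\|\mathbf y+\mathbf n\|\ge\varepsilon\,\frac{a+k+\lambda G^*}{\sqrt{G^*}}-O(\varepsilon^2),\qquad\|\mathbf n\|^2\le\varepsilon^2(E+\lambda^2G^*)+O(\varepsilon^3).
$$
Take $\lambda=E/(a+k)$. Let $\varepsilon\to0$ in (5), and then $t_0\to-\infty$. This gives $\gamma^2\ge1+(a+k)^2/(EG^*)$ at the arbitrary time $t$.

*Lower bound at the input.* Suppose that (4) holds. The motions of (3) with $\mathbf y=0$ are
$$
\ddot q=\frac{b^2q}{(1-q^2)^2},\qquad\varphi=\frac{bq}{1-q^2},\qquad\psi=q\varphi,\qquad\mathbf u=(\dot\varphi,\dot\psi).
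$$
The function $\zeta(s):=\exp(-\int_s^tl)$ solves $\ddot\zeta=b^2\zeta$. Take the motion with $(q,\dot q)(t_0)=\varepsilon(\zeta,\dot\zeta)(t_0)$. Let $\mathbf d$ equal its input on $[t_0,t]$ and vanish afterwards. The controller applies zero up to time $t$. Moreover,
$$
\varepsilon^{-2}\|\mathbf d\|^2\to\int_{t_0}^t(\dot b+lb)^2\zeta^2ds\quad(\varepsilon\to0),\qquad x(t)=\varepsilon(1,l,b)(t)+O(\varepsilon^2),
$$
and the integral tends to $U(t)$ as $t_0\to-\infty$.

The bounded signal $\xi:=ra^*q+r\dot q+f^*\varphi$ satisfies $\dot\xi=a^*\xi+f^*u_d+O(\varepsilon^2)$. As before, this forces
$$
\int_t^\infty u_d^2\,ds\ge\varepsilon^2\,\frac{(r(a^*+l)+bf^*)^2}{F^*}(t)-O(\varepsilon^3).
$$
Since $\|\mathbf u\|^2\ge\|\mathbf d\|^2+\int_t^\infty u_d^2\,ds$, the same two limits give $\gamma^2\ge1+H_{\rm in}$.

*The controller.* We treat together two systems $\dot x=Ax+Bu$, $y_m=Cx+n$, with $A$ as in (10). Each comes with a row vector $\ell$ and a scalar $w$.

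| | $B^\top$ | $C$ | $\ell$ | $w$ |
|---|---|---|---|---|
| Plant | $(0,0,1)$ | $(-b,0,1)$ | $(k,1,0)$ | $b$ |
| Dual | $(0,-b,r)$ | $(0,0,1/r)$ | $(k,1,b/r)$ | $\dot b-kb$ |

In both cases $CB=1$, $\ell B=0$ and $\dot\ell+\ell A=k\ell+wC$. Put $c:=Ce$ and $\pi:=\ell e$, so that $\dot\pi=(k-a)\pi+wc$. Let $(P,Q):=(E,G^*)$ for the plant and $(P,Q):=(F/r^2,U^*)$ for the dual. Then
$$
\dot P=c^2-2aP,\qquad\dot Q=2kQ-w^2 .
$$
Fix $\gamma^2>1+\sup\pi^2/(PQ)$ and define
$$
g:=\frac{\pi c}P-w,\qquad\Pi:=Q-\frac1{\gamma^2}\Big(Q+\frac{\pi^2}P\Big),\qquad S:=C+\frac{w+g/\gamma^2}\Pi\,\ell .
$$
Then $\Pi$ is regular, $S$ is Lipschitz and $SB=1$. Since $\frac d{dt}(\pi^2/P)=2k\pi^2/P+w^2-g^2$, we have $\dot\Pi=2k\Pi-w^2+g^2/\gamma^2$. The controller is
$$
\dot{\hat x}=A\hat x+Bu+e\frac cP\nu,\qquad\nu:=y_m-C\hat x,\qquad u=-(\dot S+SA+S)\hat x-Se\frac cP\nu,\tag{13}
$$
with $\hat x(t_0)=0$.

Put $s:=S\hat x$, $\xi:=\ell\hat x$ and $\eta:=\xi/\Pi$, and write $x-\hat x=\rho e+\operatorname{col}(0,\sigma,\chi)$. Then $(\sigma,\chi)$ obeys (12), and
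$$
\dot s=-s,\qquad\dot\rho=a\rho+\sigma-\frac{c\nu}P,\qquad\dot\xi=k\xi+wy_m+g\nu,\qquad y_m=\nu+s-\Big(w+\frac g{\gamma^2}\Big)\eta .
$$
If $\sigma=\chi=s=0$, as happens for zero initial state, then $\nu=c\rho+n$, and direct computation gives
$$
\frac d{dt}(P\rho^2)=n^2-\nu^2,\qquad\frac d{dt}\frac{\xi^2}\Pi=\gamma^2\nu^2-y_m^2-(\gamma^2-1)\Big(\nu-\frac{g\eta}{\gamma^2}\Big)^2.\tag{14}
$$
Hence $\|y_m\|\le\gamma\|\nu\|\le\gamma\|n\|$.

To prove stability, note that $(\sigma,\chi,s,\rho,\xi,\hat x_1)$ are coordinates uniformly equivalent to $(x,\hat x)$, in which the loop is block triangular. The blocks of $(\sigma,\chi)$ and $s$ are stable. The unforced $\rho$ block satisfies $\frac d{dt}(P\rho)=-aP\rho$, and the unforced last block is $\dot{\hat x}_1=-k\hat x_1$. For $\nu=s=0$, minimizing the dissipation in (14) over $g$ shows that $\xi^2/\Pi$ decays at a rate of at least
$$
(1-\gamma^{-2})\frac{w^2}\Pi\ge(1-\gamma^{-2})\frac{w^2}Q=(1-\gamma^{-2})\Big(2k-\frac d{dt}\log Q\Big).
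$$
So the loop is stable.

For the plant, $\sup\pi^2/(PQ)=H_{\rm out}$, which is the required linear result at the output. For the input, transpose (10) and reverse time. If $\lambda$ is the state of the resulting system, the coordinates $(\lambda_2,\lambda_1,r\lambda_3)$ turn it into the dual system with waveform $\check b$. For this system $\sup\pi^2/(PQ)=H_{\rm in}$. Apply (13), then transpose the closed loop and reverse time again. This operation preserves stability and the $\mathcal L_2$ gain. It turns the map $n\mapsto y_m$ into the map from the input disturbance to $u_d$, for (10) with a third-order controller.

Finally, use no feedback in the $\psi$ channel, where both sensitivities then equal $1$. The terms of (3) omitted in the linearization are quadratic in $\mathbf x$. Stability of the linear loop therefore gives $\sup|\mathbf x|+\|\mathbf x\|=O(\epsilon)$ for small data, and the omitted terms are $O(\epsilon^2)$ in $\mathcal L_2$. Thus (4), respectively (5), holds with any gain larger than $\gamma$. If $b$ is periodic, so are the coefficients of (13), by Lemma 1. ∎

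### Proof of claim C2

Let $I(b)\le I$. We bound $H_{\rm out}$ from below in three steps.

*Step 1: the anticausal signals.* We have $\langle k^2\rangle=\langle b^2\rangle\le I^2$. The signal $\Lambda:=k-G^*$ is the bounded solution of $\dot\Lambda=2k\Lambda-k^2$, so it is regular. Averaging $\dot\Lambda/\Lambda$ gives $\langle k^2/\Lambda\rangle=2\langle k\rangle$. Since $k^2/\Lambda\ge4(k-\Lambda)=4G^*$,
$$
\langle G^*\rangle\le I/2.\tag{15}
$$

*Step 2: an identity without $b$.* Put $\delta:=f^2/(2r)$ and $J:=E+a+k+\delta$. All terms containing $b$ cancel in $\dot J$, leaving
$$
\dot J=(a+k)^2-2aJ,\qquad\text{so}\qquad2\langle a\rangle=\Big\langle\frac{(a+k)^2}J\Big\rangle .
$$
For $\tau\in[0,1]$, the Cauchy–Schwarz inequality gives $1/J\le\tau^2/E+(1-\tau)^2/(a+k+\delta)$. Also, $(a+k)^2/E\le H_{\rm out}G^*$. With (15) and $\Gamma(s,\delta):=s^2/(s+\delta)$, we obtain
$$
2\langle a\rangle\le\tfrac12\tau^2H_{\rm out}I+(1-\tau)^2\langle\Gamma(a+k,\delta)\rangle.\tag{16}
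$$

*Step 3: the floor.* Put $\delta_0:=f_0^2/(2r)=p\theta/2$. Since $0\le\partial_s\Gamma\le1$ and $-1\le\partial_\delta\Gamma\le0$,
$$
\Gamma(a+k,\delta)\le\Gamma(p+k,\delta_0)+(a-p)_++2\delta_0(1-f/f_0)_+ .
$$
The function $h(k):=\Gamma(p+k,\delta_0)$ satisfies $kh''\le2/9$ and $h'\ge8/9$, because $\delta_0\le p/2$. It is therefore increasing and concave as a function of $k^2$. By Jensen's inequality and Lemma 2,
$$
\langle\Gamma(a+k,\delta)\rangle\le h(I)+(1+\theta^2)\alpha .
$$
Using Lemma 2 on the left of (16) as well, we get
$$
2p+(2-\theta)\alpha\le\tfrac12\tau^2H_{\rm out}I+(1-\tau)^2h(I)+(1-\tau)^2(1+\theta^2)\alpha.\tag{17}
$$

Choose $\tau:=1-2p/h(I)$. With $\varrho:=p/\beta$ we have $\theta=1-\varrho^2$ and $2p/h(\beta)=\varrho(2-\varrho)$. Hence $(1-\varrho)^2\le\tau<1$, and
$$
\theta^2=(1-\varrho)^2(1+\varrho)^2\le2\tau(1+\varrho^2)=2\tau(2-\theta).
$$
It follows that
$$
(1-\tau)^2(1+\theta^2)\le(1-\tau)^2(1+2\tau)(2-\theta)\le2-\theta .
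$$
So the terms in $\alpha$ may be dropped from (17). Since $(1-\tau)h(I)=2p$, what remains is
$$
H_{\rm out}\ge\frac{4p}{\tau I},\qquad\tau=\frac{I^2-p^2(1+\theta)}{(p+I)^2}.
$$
As $p^2(1+\theta)=2p^2-p^4/\beta^2$, this is the lower bound in (8).

*Sharpness.* Add to $\beta$ a smooth nonnegative pulse train of period $1/j$, supported on a fraction $1/j$ of the period. Scale it so that the sum $b_j$ has $\langle b_j^2\rangle=I^2$. By the Cauchy–Schwarz inequality, $0\le\langle b_j\rangle-\beta\le I/\sqrt j$. By Lemma 3 and (7), $M_{\rm out}^2(b_j)$ tends to the right-hand side of (8). ∎

### Proof of claim C3

Put $\mu:=a+bf/r$ and $\mu_0:=p+p^2/r=\beta^2/p$. Then $H_{\rm in}=\sup r^2(l+\mu^*)^2/(UF^*)$. From $r=p^3/(\beta^2-p^2)$ one checks that
$$
\frac{2\beta r^2(\beta+\mu_0)^2}{F_0}=(M_0^2-1)\beta^4.\tag{18}
$$
For every constant $\kappa\ge0$ we have $(l+\mu^*)^2\ge4(l+\kappa)(\mu^*-\kappa)$. This separates the causal signals from the anticausal ones:
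$$
H_{\rm in}\Big\langle\frac U{l+\kappa}\Big\rangle\ge4r^2\Big\langle\frac{\mu^*-\kappa}{F^*}\Big\rangle.\tag{19}
$$
The mean on the right is $\langle(\mu-\kappa)/F\rangle$ for the admissible waveform $\check b$, and $I(\check b)=I(b)$. We may therefore omit the stars when we bound it.

*Step 1: the left side of (19).* Let $z:=\langle b^2\rangle^{1/2}=\langle l^2\rangle^{1/2}$, and recall that $l\ge\beta$. Differentiation shows that $U=U_1+b^2l-U_2$, where $U_1$ and $U_2$ are the bounded solutions of
$$
\dot U_1=\dot b^2-2lU_1,\qquad\dot U_2=b^4-2lU_2 .
$$
We bound the three terms in turn. Since $2\langle lU_1\rangle=\langle\dot b^2\rangle$,
$$
\Big\langle\frac{U_1}{l+\kappa}\Big\rangle\le\frac{\langle\dot b^2\rangle}{2\beta(\beta+\kappa)} .
$$
Since $b^2=l^2+\dot l$ and $l^2-l^3/(l+\kappa)$ is nondecreasing in $l$,
$$
\Big\langle\frac{b^2l}{l+\kappa}\Big\rangle=\Big\langle\frac{l^3}{l+\kappa}\Big\rangle\le\frac{\beta^3}{\beta+\kappa}+z^2-\beta^2 .
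$$
Hölder's inequality gives $\beta^4\le\langle U_2/(l+\kappa)\rangle\langle b^4/U_2\rangle\langle l+\kappa\rangle$, and $\langle b^4/U_2\rangle=2\langle l\rangle\le2z$. Thus
$$
\Big\langle\frac{U_2}{l+\kappa}\Big\rangle\ge\frac{\beta^4}{2z(z+\kappa)}\ge\frac{\beta^6/z^2}{2\beta(\beta+\kappa)}\ge\frac{\beta^4-\beta^2(z^2-\beta^2)}{2\beta(\beta+\kappa)} .
$$
Inserting the three bounds in (19) gives
$$
H_{\rm in}D_\kappa\ge8r^2\beta(\beta+\kappa)\Big\langle\frac{\mu^*-\kappa}{F^*}\Big\rangle,\qquad D_\kappa:=\beta^4+\langle\dot b^2\rangle+\beta(3\beta+2\kappa)(z^2-\beta^2).\tag{20}
$$
The budget $V(b)\le V$ implies
$$
\langle\dot b^2\rangle+r^2(z^2-\beta^2)\le V^2-r^2\beta^2.\tag{21}
$$

*Step 2: the mean of $\mu/F$.* Put
$$
X:=\frac{f^2}F,\qquad Z:=1+\frac X{2r},\qquad Y:=\frac aL-1,\qquad Z_0:=1+\frac pr .
$$
By (11), $Y=FZ/L>0$ and $a/F=Z+Z/Y$. We have the identities
$$
\frac{\dot F}F=X-2a,\qquad\frac d{dt}\frac1L=1-Y^2,\qquad\dot X=2r\frac{bf}F-2rX-X^2 .
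$$
Their averages give $\langle Z\rangle=1+\langle a\rangle/r$, $\langle Y^2\rangle=1$ and $\langle bf/(rF)\rangle=\langle2Z^2-2Z\rangle$. Hence $\langle\mu/F\rangle=\langle Z/Y+2Z^2-Z\rangle$.

The arithmetic–geometric mean inequality, with $Z/Y$ split into two halves, gives
$$
\frac ZY+\frac{Z_0Y^2}2+\frac{Z^2}{2Z_0}\ge2Z .
$$
Therefore $\langle\mu/F\rangle\ge\big\langle Z+(2-\frac1{2Z_0})Z^2\big\rangle-Z_0/2$. Bound this convex quadratic below by its tangent at $Z_0$. Since $2Z_0^2=\mu_0/F_0$, Lemma 2 gives
$$
\Big\langle\frac\mu F\Big\rangle\ge\frac{\mu_0}{F_0}+\frac{4Z_0}r(\langle a\rangle-p)\ge\frac{\mu_0}{F_0}+\frac4r\Big(1-\frac\theta2\Big)\alpha.\tag{22}
$$
Taking $\kappa=0$ in (20), and using (21) and (22), proves (iii).

*Step 3: the sharp choice of $\kappa$.* From now on $\kappa:=(\mu_0-\beta)/2>0$. By (18),
$$
8r^2\beta(\beta+\kappa)\frac{\mu_0-\kappa}{F_0}=(M_0^2-1)\beta^4.\tag{23}
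$$
We use the pointwise inequality
$$
\frac{\mu-\kappa}F\ge\Big(1-\frac\kappa{\mu_0}\Big)\frac\mu F-\frac\kappa{\mu_0}\,\frac{(\mu_0-\mu)_+}F.\tag{24}
$$
Since $(\mu_0-\mu)_+\le(p-a)_++(p^2/r)(1-f/f_0)_+$, Lemma 2 gives
$$
\langle(\mu_0-\mu)_+\rangle\le\theta\Big(\frac12+\frac pr\Big)\alpha.\tag{25}
$$

It remains to bound $F$ from below at the times when $\mu<\mu_0$. Fix $t$, and put $\bar q(s):=\exp(-\int_s^ta)$ and $\bar\varphi:=f\bar q$. The function $\bar q$ is positive and convex, because $\ddot{\bar q}=b\bar\varphi>0$. Hence, for $s\le t$,
$$
\bar q(s)\ge\big(1-a(t)(t-s)\big)_+,\qquad\bar\varphi(s)\ge r\beta\int_0^\infty \exp(-rv)\,\bar q(s-v)\,dv,\qquad F(t)=\int_{-\infty}^t\bar\varphi^2ds.\tag{26}
$$
In particular,
$$
\bar\varphi(s)\ge\beta\Big(1-\frac{a(t)}r-a(t)(t-s)\Big).\tag{27}
$$

*Step 4: the case $r\ge2\beta$.* Here $\theta\le1/3$ and $\mu_0=\beta\sqrt{1+p/r}\le\beta+\beta^2/(2r)$. So $\kappa/\mu_0\le\beta/(4r)\le1/8$.

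At $s=t$, (27) gives $\mu\ge a+\beta^2(1-a/r)/r$. This lower bound increases with $a$, and is at least $\mu_0$ at $a=\beta$. Thus $\mu(t)<\mu_0$ implies $a(t)<\beta$, and then (27) gives
$$
F(t)\ge\beta^2\int_0^{1/(2\beta)}\Big(\frac12-\beta v\Big)^2dv=\frac\beta{24}.
$$
The right-hand side of (25) is at most $\alpha/3$. Averaging (24) and using (22), we obtain
$$
\Big\langle\frac{\mu-\kappa}F\Big\rangle\ge\frac{\mu_0-\kappa}{F_0}+\frac78\cdot\frac4r\cdot\frac56\,\alpha-\frac\beta{4r}\cdot\frac{24}\beta\cdot\frac\alpha3\ \ge\ \frac{\mu_0-\kappa}{F_0}.
$$
Also $\beta(3\beta+2\kappa)\le\frac{13}4\beta^2\le r^2$, so (21) gives $D_\kappa\le\beta^4+V^2-r^2\beta^2$. Now (20) and (23) yield the lower bound in (9).

*Step 5: arbitrary $r$.* Let $I(b)\le I$, and let $c$ denote constants that depend only on $r$ and $\beta$. If $\mu(t)<\mu_0$, then $a(t)<\mu_0$, and (26) gives $1/F(t)\le c$. By (22), (24) and (25),
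$$
\Big\langle\frac{\mu-\kappa}F\Big\rangle\ge\frac{\mu_0-\kappa}{F_0}-c\alpha .
$$
For $b=\beta$, the matrix $A$ has characteristic polynomial $(s-p)(s^2+(p+r)s+p(p+r))$, whose second factor is Hurwitz. So in a suitable Euclidean norm its logarithmic norm is $p$, and that of $A(t)$ is at most $p+c(b-\beta)$. Applying this to the unstable mode gives $\langle a\rangle\le p+c(I-\beta)$. By Lemma 2, $\alpha\le c(I-\beta)$.

By (21), $D_\kappa\le\beta^4+V^2-r^2\beta^2+c(I^2-\beta^2)$. Letting $I\downarrow\beta$ in (20) and using (23) gives the lower bound in (ii).

*Step 6: sharpness.* If $V=r\beta$, take $b\equiv\beta$. Otherwise, let $v_j$ have period $T_j\to0$ and take the values $\pm V$, except on linear ramps that occupy a vanishing fraction of the period. Choose the duty ratio so that $\langle v_j\rangle=r(\beta+2VT_j)$.

The periodic solution of $\dot b_j+rb_j=v_j$ satisfies $|\dot b_j|\le2V$, and so $\beta\le b_j\le\beta+4VT_j$. It is admissible, $V(b_j)\le V$ and $I(b_j)\to\beta$. Moreover,
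$$
\langle\dot b_j^2\rangle=\langle v_j^2\rangle-r^2\langle b_j^2\rangle\to V^2-r^2\beta^2 .
$$
By Lemma 3, (7) and (18), $M_{\rm in}^2(b_j)$ tends to the right-hand side of (9). This proves (i) and completes the proofs of (9) and (ii). ∎
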